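\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\def\eop{\hfill\rule{6pt}{6pt}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dir}{{\rm Dir}}
\newcommand{\Per}{{\rm Per}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Cell sorting and engulfment at large surface tension\\ in a continuous stochastic model with bounded cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Differential Adhesion Hypothesis (DAH) predicts that mixed cells separate into tissues whose shapes minimize a surface energy. We prove this prediction, up to any prescribed error, for the equilibrium distribution of the Gibbsian Voronoi model of Emily and Fran\c cois. We assume that cell sizes are bounded above and below, and that the tensions between unlike cells are large compared with the temperature and with the energy of a single cell. The dimension $d\ge2$ and the number of cell types are arbitrary, and no symmetry between types is required. Engulfment of one round tissue by another follows when the tensions satisfy the spreading inequality. The proof rests on a version of Pirogov--Sinai theory that uses no cluster expansion and no information on the structure of the pure tissues. An example shows that a positive surface tension alone does not force sorting, however low the temperature.
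\end{abstract}

\noindent
{\it {\bf Keywords:} Differential Adhesion - Gibbsian Model - Dirichlet Tessellation - Phase Separation.}

\section{Introduction}

Cells taken from two embryonic tissues and mixed at random usually do not stay mixed. They gather into a rounded aggregate, the two populations separate, and one of them often spreads around the other. Steinberg's Differential Adhesion Hypothesis (DAH) explains these observations by an analogy with immiscible liquids \cite{Ste}. Each contact has an energy that depends on the two cell types, and the final arrangement minimizes the total. Measured tissue surface tensions do predict which tissue engulfs which \cite{Fot}.

Graner and Glazier turned the DAH into a lattice model \cite{GG}. Emily and Fran\c cois \cite{EF} replaced the lattice by the Dirichlet (or Voronoi) tessellation of a Gibbsian marked point process, and observed sorting and engulfment in simulations. We call their model the {\em EF model}. The basic question is whether its Gibbs distribution produces these patterns when the number of cells is large. Ground states do not answer it. At a fixed temperature the entropy grows like the volume of the aggregate, whereas the energy that selects the shape grows only like its surface.

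Three groups of rigorous results bear on this question. The first concerns {\em symmetric continuum models}. Following Ruelle \cite{Rue}, phase transitions were proved for Potts interactions on the Delaunay graph \cite{BBD,AE16,AE19}. These proofs need interchangeable types and do not describe shapes. Interactions between adjacent Voronoi cells are mentioned in \cite{AE19} as a case still to be treated. The second group concerns {\em models without symmetry}. Pirogov--Sinai theory \cite{PS,Zah} has been extended to continuum systems whose phases are dilute \cite{BKL}, close to mean field \cite{LMP}, or saturated \cite{DR}, and reflection positivity applies to a boxed particle model \cite{HJLP}. None of these properties is known for a dense tissue, which may be fluid, solid, or at a transition of its own. The third group concerns {\em shapes}. Surface energies have been derived for Ising and Potts models \cite{BIV,CP}, for a lattice Kac model without symmetry \cite{BP}, and for symmetric polygonal Markov fields \cite{Sch}. Jang and Mellet \cite{JM} recently derived Steinberg's energy, and engulfment, from a deterministic model for cell densities.

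In this study we derive the DAH from the EF model with bounded cell sizes, in the regime of large tensions between unlike cells. Prescribed numbers of cells are placed in a medium. With overwhelming probability, they form macroscopic tissues, apart from a small fraction of misplaced cells, and these tissues nearly minimize Steinberg's energy (Theorem \ref{Th:Sort}). The types may differ in cohesion, size and elasticity. The threshold on the tensions stays bounded as the temperature goes to zero.

The main step is a coexistence theorem that needs no knowledge of the pure phases (Theorem \ref{Th:Coex}). Its outline, with contours, stable phases and metastable pressures, is that of Zahradn\'\i k \cite{Zah}. The difference is that the metastable pressures are defined from the true pressure by a convex minimization, and that Finner's inequality \cite{Fin} replaces the cluster expansion. The entropic counterpart of this inequality, due to Shearer, is used in the Peierls arguments of Peled and Spinka \cite{PSp} for discrete spins. The description of phases by sets of finite perimeter follows \cite{BIV,CP}.

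Section \ref{Sec:Model} defines the model. Section \ref{Sec:Math} states and proves the two theorems, with technical lemmas deferred to the Appendix. Section \ref{Sec:Results} deduces the biological patterns and shows that a threshold on the tensions is necessary.

\section{The cell model and its surface energy}\label{Sec:Model}

\paragraph{The EF model.}
Let $d\ge2$ and $q\ge1$. The set of types is $M=\{0,1,\dots,q\}$, where $0$ is the extracellular medium and the other types are {\em active}. A configuration $\varphi$ is a locally finite set of nuclei $x\in\R^d$ with types $\tau_x\in M$. We write $\Dir(x)$ for the Dirichlet cell of $x$, and $x\sim y$ when two cells share a face, whose area is $|\Dir(x\cap y)|$. The Hamiltonian of \cite{EF}, with an elasticity $\lambda_a\ge0$ that may depend on the type, is
\begin{equation}\label{Eq:EF}
H(\varphi)=\sum_{x\sim y}J(\tau_x,\tau_y)|\Dir(x\cap y)|+\sum_x\lambda_{\tau_x}\big(|\Dir(x)|-A_{\tau_x}\big)^2 .
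\end{equation}
It is multiplied by the adhesion strength $\theta>0$, which is an inverse temperature.

Cell sizes are bounded by a geometric hard core, in the spirit of \cite{DL}. Fix $r$ and $R$ with $0<r\le R/\sqrt d$, and choose the unit of length so that $R=1/10$. Balls are open, and $|B_R|$ is the volume of a ball of radius $R$. A configuration is {\em separated} if its nuclei are at mutual distances greater than $r$. It is {\em admissible} in a region if, in addition, every ball of radius $R$ inside the region contains a nucleus. Away from the boundary, neighboring nuclei are then at a distance between $r$ and $2R$, as is assumed in \cite[Proposition 1]{EF}. Indeed, if $B(x,2R)$ lies in the region, then $\Dir(x)\subset B(x,R)$, and this cell is determined by the nuclei in $B(x,2R)$.

\paragraph{Surface tensions.}
In terms of the tensions $\gamma_{ab}=J(a,b)-\frac12(J(a,a)+J(b,b))$, Equation \ref{Eq:EF} reads $H=\sum_x e(x,\varphi)$, where
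\begin{equation}\label{Eq:Local}
e(x,\varphi)=U(x,\varphi)+\frac12\sum_{y\sim x}\gamma_{\tau_x\tau_y}|\Dir(x\cap y)|
\end{equation}
and $U(x,\varphi)=\frac12J(\tau_x,\tau_x)\Per(\Dir(x))+\lambda_{\tau_x}(|\Dir(x)|-A_{\tau_x})^2$.

The form of the single-cell energy $U$ will play no role. We allow any measurable, translation invariant function of the marked configuration in $B(x,2R)$ such that
$$0\le U\le K .$$
For Equation \ref{Eq:EF} with $J(a,a)\ge0$, this holds with a finite $K$ that does not involve the $J(a,b)$, $a\neq b$. We write $\gamma_{ab}=\gamma\sigma_{ab}$, where $\gamma>0$ and $\sigma$ is a fixed symmetric matrix with $\sigma_{aa}=0$ and $\sigma_{ab}>0$ for $a\ne b$. No triangle inequality is assumed.

\paragraph{The Gibbs distribution.}
A site $i\in\Z^d$ is identified with the cube $i+[0,1)^d$, and a finite set $\Lambda$ of sites with the union of its cubes. We put $\Lambda_L=[0,L)^d$. Two sites are adjacent if their distance in the maximum norm is $1$, and connectedness refers to this relation. The set $\partial\Lambda$ consists of the sites of $\Lambda$ adjacent to a site outside $\Lambda$. Let $Q_i^+$ be the open cube of side $2$ concentric with the site $i$. The {\em collar} of $\Lambda$ is $\bigcup_{i\in\partial\Lambda}Q_i^+$. We denote by $\Omega^a(\Lambda)$ the set of admissible configurations in $\Lambda$ whose nuclei in the collar all have type $a$.

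The weight $W_\Lambda(\varphi)$ depends only on the restriction of $\varphi$ to $\Lambda$. It is zero if this restriction is not admissible, and otherwise
$$W_\Lambda(\varphi)=\exp\Big(-\theta\sum_{x:\,B(x,2R)\subset\Lambda}e(x,\varphi)\Big).$$
For $h\in\R^M$, let $\pi_h$ be the unnormalized Poisson measure with activities $e^{h_a}$:
$$\int f\,d\pi_h=\sum_{k\ge0}\frac1{k!}\sum_{\tau\in M^k}e^{h_{\tau_1}+\dots+h_{\tau_k}}\int_{\Lambda^k}f(\{(x_j,\tau_j)\})\,dx .$$
It is a product over sites of finite measures. We write $N=(N_a)_{a\in M}$ for the numbers of nuclei of each type.

Fix $\mu\in\R$, and $n_1,\dots,n_q>0$ with $|B_R|\sum_a n_a<1$, so that the active cells leave room for the medium. The distribution $\PP_L$ is the probability measure proportional to $W_{\Lambda_L}d\pi_h$, with $h_0=\mu$, on
\begin{equation}\label{Eq:Can}
\big\{\varphi\in\Omega^0(\Lambda_L):\ N_a=\lfloor n_aL^d\rfloor\ \text{ for } a=1,\dots,q\big\}.
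\end{equation}
It does not depend on $h_1,\dots,h_q$. The number of medium nuclei is free.

\paragraph{Steinberg's energy.}
By a {\em partition} we mean a partition $E=(E_0,\dots,E_q)$ of $\R^d$ into sets of finite perimeter, with $E_a\subset[0,1]^d$ for $a\ge1$. Let $s_{ab}(E)$ be the area of the common reduced boundary of $E_a$ and $E_b$. We define
$$S(E)=\sum_{a<b}\sigma_{ab}\,s_{ab}(E),\qquad m(v)=\inf\{S(E):\ |E_a|=v_a\ \text{ for } a\ge1\}.$$
Slabs show that $m$ is bounded. A configuration in $\Omega^0(\Lambda_L)$ defines a partition: for $a\ge1$, the set $E_a$ is the union of the cells of type $a$, scaled by $1/L$.

\section{Cell sorting and phase coexistence}\label{Sec:Math}

Throughout, $C$ and $c$ denote positive constants that depend only on $d,q,r,\sigma,\mu$ and $(n_a)$, and $C_\eta$ may also depend on $\eta$. They never depend on $\theta$, $\gamma$, $U$, $K$ or $L$.

\begin{theorem}\label{Th:Sort}
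Consider the model of Section \ref{Sec:Model}. For every $\eta>0$ there is a constant $C_\eta$ such that the following holds whenever
\begin{equation}\label{Eq:Thr}
\gamma\ge C_\eta\,(K+1/\theta).
\end{equation}
For all large $L$, with $\PP_L$-probability at least $1-\exp(-L^{d-1})$, one can change the types of at most $e^{-c\theta\gamma}L^d$ nuclei, none in the collar, so that the partition $E$ of the new configuration satisfies
$$S(E)\le m(|E_1|,\dots,|E_q|)+\eta .$$
\end{theorem}

Here $L$ tends to infinity with all other parameters fixed. A mixed or finely patterned tissue would have $S(E)$ of order $L$. Boundedness of $S(E)$ therefore already means that sorting occurs on the scale of the whole aggregate.

The proof has two parts. We first find activities at which all $q+1$ tissues coexist. Since $\PP_L$ does not depend on $h_1,\dots,h_q$, we may then use these activities to compare the weights of different shapes. We put
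$$\beta=\theta\gamma,\qquad \kappa_0=2\big(\theta K+\log(q+1)\big),\qquad \kappa=|\mu|+(q+1)\kappa_0+1 .$$
Condition \ref{Eq:Thr} says that $\beta/\kappa$ is large. Each site of an admissible configuration contains at least one nucleus, and at most $\nu$, where the integer $\nu$ depends only on $d$ and $r$. Let $\bar e_a\in\R^M$ have coordinate $0$ at $a$ and $1$ elsewhere, so that $\bar e_a\cdot N$ counts the nuclei not of type $a$.

\paragraph{Partition functions.}
Define $Z_h(\Lambda)=\int W_\Lambda\,d\pi_h$ and $Z^a_h(\Lambda)=\int_{\Omega^a(\Lambda)}W_\Lambda\,d\pi_h$. The next lemma collects the operations that we perform on configurations. The important point is that the cost of gluing does not involve $\gamma$.

\begin{lemma}[surgery]\label{Lem:Surg}
Let $\beta\ge\kappa$ and $\max_b h_b\le\kappa$, and let $a$ be a type with $h_a\ge-\kappa$.
\begin{enumerate}
\item If $\Lambda_j\subset\Lambda$ and each site lies in at most $k$ of the $\Lambda_j$, then $W_\Lambda^k\le\prod_jW_{\Lambda_j}$.
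\item The configurations in $\Lambda$ with at most $\nu$ nuclei per site have $\pi_h$-measure at most $e^{C\kappa|\Lambda|}$. Moreover $Z_h^a(\Lambda)\ge e^{-C\kappa|\Lambda|}$.
\item Let $N'$ count the nuclei in the collar that are not of type $a$. For some constant $C_0$,
$$\int W_\Lambda\,e^{-C_0\beta N'}d\pi_h\le e^{C\kappa|\partial\Lambda|}Z^a_h(\Lambda).$$
\item Let $\Lambda$ be the disjoint union of the $\Lambda_j$, and let $\Sigma_s$ be the set of points at distance less than $s$ from their topological boundaries. Let $\alpha:\Sigma_1\to M$ be locally constant, with $h_{\alpha(x)}\ge-\kappa$. Say that a configuration respects $\alpha$ if $\tau_x=\alpha(x)$ for all its nuclei in $\Sigma_1$. Let $\cA$ be an event whose members respect $\alpha$. Let $\cA'$ be an event containing every admissible configuration that respects $\alpha$ and agrees outside $\Sigma_1$ with a member of $\cA$. Then
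$$\int_{\cA'}W_\Lambda\,d\pi_h\ge e^{-C\kappa\sum_j|\partial\Lambda_j|}\int_{\cA}\prod_jW_{\Lambda_j}\,d\pi_h .$$
\end{enumerate}
\end{lemma}

The proof is in the Appendix. By item 1, which does not involve $h$, the function $\log Z_h$ is subadditive. Hence the {\em pressure}
$$P(h)=\lim_{L\to\infty}L^{-d}\log Z_h(\Lambda_L)$$
exists. It is finite and convex on $\R^M$, and $|P(h)|\le C\kappa$ for $h$ as in the lemma. Its subgradients $\rho$ are the equilibrium density vectors. By admissibility, they satisfy $\rho_b\ge0$ and
\begin{equation}\label{Eq:Dens}
25\le 1/|B_R|\le\textstyle\sum_b\rho_b\le\nu .
\end{equation}

\paragraph{Contours.}
Let $\varphi\in\Omega^a(\Lambda)$. A nucleus is {\em frustrated} if a nucleus of another type lies at distance less than $2R$. A site is {\em bad} if it, or an adjacent site, contains a frustrated nucleus. The other sites of $\Z^d$ are {\em good}. A {\em contour} is a connected component $\Gamma$ of the set of bad sites. Its energy $\cE(\Gamma)$ is the sum of $\gamma_{\tau_x\tau_y}|\Dir(x\cap y)|$ over the pairs $x\sim y$ of unlike nuclei in $\Gamma$.

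\begin{lemma}[Peierls condition]\label{Lem:Peierls}
All contours lie in $\Lambda$. For a good site $i\in\Lambda$, the nuclei in $Q_i^+$ have a common type, called the label of $i$. If the sites outside $\Lambda$ are labelled $a$, adjacent good sites have equal labels. There is a constant $c_0$ such that, with $T=c_0\beta$, every contour satisfies
$$W_\Gamma(\varphi)\le e^{-\theta\cE(\Gamma)}\le e^{-T|\Gamma|}.$$
\end{lemma}

This is also proved in the Appendix. We recall some standard facts \cite[Section 7.2 and Appendix B.15]{FV}. The {\em holes} of a finite connected set $\Gamma$ are the finite components of its complement. Each hole has a connected complement. The {\em hull} $V(\Gamma)$ is the union of $\Gamma$ and its holes, and $|V(\Gamma)|\le|\Gamma|^d$. In each component of the complement, the sites adjacent to $\Gamma$ form a connected set. For a contour, these sites are good, so each hole has a label, and so does the exterior. The hulls of two contours are disjoint and non-adjacent, unless one contour lies in a hole of the other, which is then said to {\em surround} it. The label of a good site is that of the smallest hole containing it, and is $a$ if there is none.

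We set $\eps=e^{-T/4}$. At most $C^k$ connected sets of $k$ sites contain the origin. Thus, for $\beta$ large,
\begin{equation}\label{Eq:Sum}
\sum_{\Gamma\ni0}e^{-T|\Gamma|/2}\le e^{-T/3}\le\frac{\eps}{2\nu},\qquad \eps\beta\le1 .
\end{equation}

\paragraph{Phase coexistence.}
Define the {\em metastable pressure} of type $a$ by
\begin{equation}\label{Eq:Meta}
p_a(h)=\min_{t\ge0}\big[P(h-t\bar e_a)+\eps t\big]\le P(h).
\end{equation}
The minimum exists because $P(h-t\bar e_a)$ is bounded below by the pressure of type $a$ alone. We call $a$ {\em stable} at $h$ if $p_a(h)=P(h)$. We call a density vector {\em $a$-pure} if $\bar e_a\cdot\rho\le\eps$. By convexity, $a$ is stable at $h$ exactly when $P$ has an $a$-pure subgradient there.

\begin{theorem}\label{Th:Coex}
For the model of Section \ref{Sec:Model}, there is a constant $C$ such that the following holds if $\gamma\ge C(K+1/\theta)$.
\begin{enumerate}
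\item If $\|h\|_\infty\le\kappa$, then $P(h)=\max_ap_a(h)$. In particular $\nabla P(h)$, when it exists, is $a$-pure for some $a$.
\item There is $h^*$, with $h_0^*=\mu$ and $\|h^*\|_\infty\le\kappa-1$, at which all $q+1$ types are stable. In particular $P$ is not differentiable at $h^*$.
\end{enumerate}
\end{theorem}

The proof uses the following bounds. They hold for sets of arbitrary shape, and they take the place of the cluster expansion.

\begin{lemma}[surface bounds]\label{Lem:Surf}
There is a constant $C_1$ with the following property. Let $\beta/\kappa$ be large, $\max_bh_b\le\kappa$ and $h_a\ge-\kappa$. Then, for every finite $\Lambda$,
\begin{equation}\label{Eq:Low}
Z_h^a(\Lambda)\ge\exp\big(p_a(h)|\Lambda|-C_1\kappa|\partial\Lambda|\big).
\end{equation}
If $a$ is stable at $h$, then also
\begin{equation}\label{Eq:Up}
Z_h^a(\Lambda)\le\exp\big(P(h)|\Lambda|+C_1\kappa|\partial\Lambda|\big).
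\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{Lem:Surf}.}
Finner's inequality \cite{Fin} concerns a finite product of finite measure spaces. If $f_j\ge0$ depends on the coordinates in a set $S_j$, and each coordinate belongs to exactly $k$ of the $S_j$, then $\int\prod_jf_j^{1/k}\le\prod_j(\int f_j)^{1/k}$. On the right, $f_j$ is integrated over the coordinates in $S_j$ only.

Let $k=|\Lambda|$, and let $f=W_\Lambda e^{-C_0\beta N'}$ be as in Lemma \ref{Lem:Surg} item 3. Let $f_j$ be its translates by the $j\in\Z^d$ with $\Lambda+j\subset\Lambda_L$. A nucleus lies in at most $2^d|\partial\Lambda|$ translates of the collar. With $t=2^dC_0\beta|\partial\Lambda|/k$, Lemma \ref{Lem:Surg} item 1 gives
$$W_{\Lambda_L}\,e^{-t\,\bar e_a\cdot N}\le\prod_jf_j^{1/k}.$$
Only $O(L^{d-1})$ sites are covered fewer than $k$ times. We complete the cover with the constant function $1$ on these single sites. Finner's inequality for $\pi_h$ then yields
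$$\log Z_{h-t\bar e_a}(\Lambda_L)\le\frac{L^d}k\log\int f\,d\pi_h+O(L^{d-1}).$$
Letting $L\to\infty$, we obtain
$$\log\int f\,d\pi_h\ge kP(h-t\bar e_a)\ge kp_a(h)-2^dC_0\,\eps\beta\,|\partial\Lambda| .$$
Since $\eps\beta\le1$, Equation \ref{Eq:Low} follows from Lemma \ref{Lem:Surg} item 3.

The upper bound comes from the lower bound for the complement. After a translation, $\Lambda\subset\Lambda_l$ for some $l$. Place $j^d$ copies of $\Lambda$ periodically in $\Lambda_{jl}$, and call the remainder $\Lambda'$. Then $|\partial\Lambda'|\le3^dj^d|\partial\Lambda|+O(j^{d-1})$. Apply Lemma \ref{Lem:Surg} item 4 with $\alpha\equiv a$, and Equation \ref{Eq:Low} to $\Lambda'$. As $p_a(h)=P(h)$,
$$\log Z_h(\Lambda_{jl})\ge j^d\Big(\log Z_h^a(\Lambda)+P(h)(l^d-|\Lambda|)-C\kappa|\partial\Lambda|\Big)-O(j^{d-1}).$$
Dividing by $j^d$ and letting $j\to\infty$ gives Equation \ref{Eq:Up}.
\eop

\paragraph{Proof of Theorem \ref{Th:Coex}.}
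{\bf 1.} Let $p=\max_ap_a(h)$, and note that $|p|\le C\kappa$. We show by induction on $|\Lambda|$ that
\begin{equation}\label{Eq:Ind}
Z_h^a(\Lambda)\le\exp\big(p|\Lambda|+C_1\kappa|\partial\Lambda|\big)
\end{equation}
for every $a$ and every finite $\Lambda$ with connected complement. This suffices. Indeed, Lemma \ref{Lem:Surg} item 3 gives $Z_h(\Lambda_L)\le e^{O(L^{d-1})}Z_h^a(\Lambda_L)$, so Equation \ref{Eq:Ind} implies $P(h)\le p$.

The empty set is trivial. Fix $a$, let $t$ attain the minimum in Equation \ref{Eq:Meta}, and put $g=h-t\bar e_a$. By minimality, $a$ is stable at $g$, and
$$P(g)=p_a(h)-\eps t\le p-\eps t .$$
Call a contour external if no other contour surrounds it. The hulls of the external contours are disjoint subsets of $\Lambda$, and they contain all nuclei not of type $a$. Let $k_\Gamma$ be the number of such nuclei in $V(\Gamma)$. Then
$$\frac{d\pi_h}{d\pi_g}=\prod_{\Gamma\ \rm external}e^{tk_\Gamma}=\sum_{\cG}\prod_{\Gamma\in\cG}e^{tk_\Gamma}\big(1-e^{-tk_\Gamma}\big),$$
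where $\cG$ runs over the subsets of the set of external contours. With $\bar t=\min(t,1)$, we have $1-e^{-tk_\Gamma}\le\bar t\,\nu|\Gamma|^d$. The factors $e^{tk_\Gamma}$ restore the activities $e^{h_b}$ inside the hulls of $\cG$.

Fix $\cG$. Cut $\Lambda$ into the contours of $\cG$, their holes $O$, and the remainder $\Lambda_\cG=\Lambda\setminus\bigcup_{\cG}V(\Gamma)$. The restriction of $\varphi$ to $\Lambda_\cG$ belongs to $\Omega^a(\Lambda_\cG)$, and its restriction to a hole with label $b$ belongs to $\Omega^b(O)$. Lemmas \ref{Lem:Surg} and \ref{Lem:Peierls} give
$$Z_h^a(\Lambda)\le\sum_\cG Z_g^a(\Lambda_\cG)\prod_{\Gamma\in\cG}\Big[\bar t\,\nu|\Gamma|^d\,e^{(C\kappa-T)|\Gamma|}\prod_{O\ {\rm hole\ of}\ \Gamma}\ \sum_{b\in M}Z_h^b(O)\Big].$$
The sum now runs over all families of connected sets with disjoint hulls in $\Lambda$. We apply Equation \ref{Eq:Up} to $Z_g^a(\Lambda_\cG)$ and the induction hypothesis to the holes. Each $\Gamma$ has at most $3^d|\Gamma|$ holes and creates at most $3^d|\Gamma|$ boundary sites. For $\beta/\kappa$ large, we get $Z_h^a(\Lambda)\le e^{p|\Lambda|+C_1\kappa|\partial\Lambda|}\,\Psi(\Lambda)$, where
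$$\Psi(\Lambda)=\sum_\cG e^{-\eps t|\Lambda_\cG|}\prod_{\Gamma\in\cG}\bar t\,e^{-T|\Gamma|/2}.$$

It remains to see that $\Psi(X)\le1$ for every finite set $X$ of sites. We use induction again. The lexicographically first site of $X$ either lies in no hull, or belongs to some $\Gamma\in\cG$. Remove this site in the first case, and $V(\Gamma)$ in the second. By Equation \ref{Eq:Sum},
$$\Psi(X)\le e^{-\eps t}+\bar t\sum_{\Gamma\ni0}e^{-T|\Gamma|/2}\le\Big(1-\frac{\eps\bar t}2\Big)+\frac{\eps\bar t}2=1 .$$

{\bf 2.} Let $\bar h$ denote the mean of the coordinates of $h$. Consider the $q$-dimensional simplex
$$\{h:\ h_0=\mu,\ \ h_a\ge\bar h-\kappa_0\ \text{ for all } a\in M\},$$
on which $\|h\|_\infty\le\kappa-1$. The sets $\{h: a\text{ is stable}\}$ are closed, and they cover the simplex by item 1. By the Knaster--Kuratowski--Mazurkiewicz lemma, they have a common point provided that each $a$ is unstable on the face $h_a=\bar h-\kappa_0$.

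On this face, $s=\max_bh_b-h_a\ge\kappa_0$. Let $P_0(u)$ be the pressure of admissible configurations of a single type, with zero energy and activity $e^u$. Each site contains a nucleus, so $P_0(u)-u$ is nondecreasing. Keeping only the type of largest activity gives $P(h)\ge P_0(h_a+s-\theta K)$. Dropping the energy gives $P(h-s\bar e_a)\le P_0(h_a+\log(q+1))$. Hence
$$P(h)-P(h-s\bar e_a)\ge s-\kappa_0/2>\eps s,$$
and $a$ is not stable. Finally, by Equation \ref{Eq:Dens}, no subgradient is pure for two different types.
\eop

\paragraph{Prescribed numbers of cells.}
For the rest of this section, $h=h^*$ and $P=P(h^*)$. The {\em weight} of an event in $\Lambda$ is its measure under $W_\Lambda d\pi_{h}$. Let $D$ be the compact convex set of subgradients of the pressure at $h^*$.

A pure tissue may have several equilibrium densities, and we must allow for this. A point of $D$ is {\em exposed} if it is the unique maximizer of a linear form on $D$. The set $D$ is the closed convex hull of its exposed points. It is also the convex hull of the compact set of limits of gradients at points tending to $h^*$ \cite[Theorems 18.7 and 25.6]{Roc}. Every exposed point is therefore such a limit, and is pure for some type by Theorem \ref{Th:Coex}.

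Let $D_a$ be the set of $a$-pure exposed points, and let $I_a\subset\R$ be the convex hull of their $a$-th coordinates. The other exposed points satisfy $\bar e_a\cdot\rho\ge1$. Since $a$ is stable, it follows that $D_a$ is not empty. It also follows that, in a convex combination $\rho$ of exposed points, those outside $D_a$ have total coefficient at most $\bar e_a\cdot\rho$. Hence
\begin{equation}\label{Eq:Int}
\dist(\rho_a,I_a)\le\nu\ \bar e_a\cdot\rho\qquad\text{for all }\rho\in D .
\end{equation}

\begin{lemma}[densities]\label{Lem:Dens}
Let $\delta>0$. There is $\omega>0$, which may depend on all parameters, such that the following holds when $|\partial\Lambda|/|\Lambda|$ is small enough.
\begin{enumerate}
\item The event $\dist(N/|\Lambda|,D)>\delta$ has weight at most $e^{(P-\omega)|\Lambda|}$.
\item For a given $\rho\in D_a$, there is an integer vector $k$ with $|k/|\Lambda|-\rho|\le\delta$ such that $\Omega^a(\Lambda)\cap\{N=k\}$ has weight at least $e^{P|\Lambda|-C\kappa|\partial\Lambda|}$.
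\end{enumerate}
\end{lemma}

Fix $\bar v$ with $|B_R|\sum_an_a<\bar v<1$, and let
$$\cK=\Big\{v\in\R^q:\ v_a\ge\frac{n_a}{2\nu},\ \ \sum_av_a\le\bar v\Big\}.$$
Let $\cZ_L$ be the weight of the event in Equation \ref{Eq:Can}.

\begin{lemma}[construction of an aggregate]\label{Lem:Build}
For every $\eta>0$ there are $C_\eta$ and $\delta_\eta>0$, both independent of $\theta,\gamma,U,K$, with the following property. Call $v\in\cK$ compatible if $\dist(n_a/v_a,I_a)<\delta_\eta$ for all $a\ge1$. If $\beta\ge C_\eta\kappa$ and $v$ is compatible, then for all large $L$
$$\cZ_L\ge\exp\big(PL^d-\beta(m(v)+\eta)L^{d-1}\big).$$
\end{lemma}

Both lemmas are proved in the Appendix.

\paragraph{Proof of Theorem \ref{Th:Sort}.}
We may assume $\eta<1/2$, and it is enough to obtain the conclusion with $C\eta$ in place of $\eta$. We take $\beta/\kappa$ large in terms of $\eta$, which makes $\eps$ small. Compatible vectors exist: take $v_a=n_a/x_a$ with $x_a\in I_a\subset[1/|B_R|-\eps,\nu]$. Let $m_*$ be the infimum of $m$ over compatible vectors. By Lemma \ref{Lem:Build}, for large $L$,
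\begin{equation}\label{Eq:ZL}
\cZ_L\ge\exp\big(PL^d-\beta(m_*+2\eta)L^{d-1}\big).
\end{equation}
In particular $\PP_L$ is well defined.

\medskip\noindent{\em Changing the types.}
Call a contour {\em large} if its diameter in the maximum norm is at least $\sqrt L$. Call it a {\em droplet} if it is not large and all contours surrounding it are large. Let $Y$ be the total volume of the hulls of the droplets. Give all nuclei in the hull of each droplet the label of its exterior. This changes at most $\nu Y$ types, none in the collar, and it erases exactly the contours that are not large. The new partition $E$ satisfies
$$\gamma L^{d-1}S(E)=\sum_{\Gamma\ \rm large}\cE(\Gamma).$$

\noindent{\em A bound for families of contours.}
Call a family $\cG$ of contours {\em closed} if it contains every contour that surrounds one of its members. For such a family, split the rest of $\Lambda_L$ into sets $\Lambda^a$, $a\in M$. A site belongs to $\Lambda^a$ if the smallest hole of a member of $\cG$ containing it has label $a$, and to $\Lambda^0$ if there is no such hole.

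A site of $\partial\Lambda^a$ either lies in $\partial\Lambda_L$, in which case $a=0$, or is adjacent to some $\Gamma\in\cG$. In the second case it is good, and every hole containing it belongs to $\Gamma$ or to a contour surrounding $\Gamma$. Its label is then $a$. So the restriction of $\varphi$ to $\Lambda^a$ lies in $\Omega^a(\Lambda^a)$.

All types are stable, so Equation \ref{Eq:Up} applies to each $\Lambda^a$. Cut $\Lambda_L$ into these sets and the contours, and sum over the labels of the holes. For $0<s\le1$ and any fixed family $\cG$ of sets, we obtain
\begin{equation}\label{Eq:Fam}
\int_{\cA(\cG)}e^{(1-s)\theta\sum_{\cG}\cE(\Gamma)}\,W_{\Lambda_L}\,d\pi_h\le e^{PL^d+C\kappa L^{d-1}}\prod_{\Gamma\in\cG}e^{(C\kappa-sT)|\Gamma|},
\end{equation}
where $\cA(\cG)\subset\Omega^0(\Lambda_L)$ is the event that $\cG$ is a closed family of contours.

\medskip\noindent{\em The energy.}
Take $s=\eta$ and sum over the possible families of all large contours. For $\beta/\kappa$ large, the sum of the products in Equation \ref{Eq:Fam} is at most $\exp(L^de^{-\sqrt L})\le2$. Markov's inequality and Equation \ref{Eq:ZL} give
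\begin{equation}\label{Eq:En}
\PP_L\big((1-\eta)S(E)>m_*+3\eta\big)\le2e^{(C\kappa-\eta\beta)L^{d-1}}\le e^{-2L^{d-1}}.
\end{equation}

\noindent{\em The droplets.}
Let $u=L^{-1/2}$. A droplet satisfies $|V(\Gamma)|\le2\sqrt L\,|\Gamma|$, so that $e^{u|V(\Gamma)|}-1\le u|\Gamma|^de^{2|\Gamma|}$. Expand $e^{uY}=\prod(1+(e^{u|V(\Gamma)|}-1))$ as a sum over sets of droplets. Any set of droplets, together with all large contours, is a closed family. Equation \ref{Eq:Fam} with $s=1$ and Equation \ref{Eq:Sum} give
$$\int_{\Omega^0(\Lambda_L)}e^{uY}W_{\Lambda_L}\,d\pi_h\le2\exp\big(PL^d+C\kappa L^{d-1}+ue^{-T/3}L^d\big).$$
Since $\eps/\nu\ge2e^{-T/3}$, it follows that
\begin{equation}\label{Eq:Drop}
\PP_L(\nu Y>\eps L^d)\le\exp\big(-e^{-T/3}L^{d-1/2}+O(L^{d-1})\big).
\end{equation}

\noindent{\em The volumes.}
Suppose that neither of the events in Equations \ref{Eq:En} and \ref{Eq:Drop} occurs. By Lemma \ref{Lem:Peierls}, the large contours then contain $O(L^{d-1})$ sites. Let $\Lambda^a$ be the sets associated with the family of large contours, and let $v_a=|E_a|$ for $a\ge1$. All nuclei in $\Lambda^a$ have new type $a$, so $|\Lambda^a|=v_aL^d+O(L^{d-1})$. In the original configuration, $\Lambda^a$ contains $n_aL^d$ nuclei of type $a$, up to an error $2\eps L^d$, and at most $\eps L^d$ other nuclei. A site holds at most $\nu$ nuclei and a cell has volume at most $|B_R|$, so $v\in\cK$.

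There are only $e^{o(L^d)}$ choices for the large contours and their labels. For each choice and each $a\ge1$, apply Lemma \ref{Lem:Dens} item 1 with $\delta=\eps$ to $\Lambda^a$, and Equation \ref{Eq:Up} to the other $\Lambda^b$. Outside an event whose probability is exponentially small in $L^d$, the density vector of $\Lambda^a$ is then within $\eps$ of some $\rho\in D$. This gives $|\rho_a-n_a/v_a|\le C\eps$ and $\bar e_a\cdot\rho\le C\eps$. By Equation \ref{Eq:Int}, $v$ is compatible once $\eps$ is small enough. Therefore $m(v)\ge m_*$, and
$$S(E)\le\frac{m_*+3\eta}{1-\eta}\le m(v)+C\eta .$$
At most $\eps L^d=e^{-c_0\theta\gamma/4}L^d$ types were changed. The three exceptional events have total probability at most $\exp(-L^{d-1})$ for large $L$.
\eop

\section{Results for tissues}\label{Sec:Results}

\subsection{Biological patterns}

We now take two active types and a medium, as in \cite{EF}. A set is called {\em $\delta$-round} if its symmetric difference with some ball of the same volume has volume at most $\delta$.

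\begin{cor}\label{Cor:Pat}
Under the assumptions of Theorem \ref{Th:Sort}, let $q=2$, and suppose that the unit cube contains two disjoint balls of volume $2|B_R|(n_1+n_2)$. The partition $E$ given by the theorem has the following properties.
\begin{enumerate}
\item {\em (Engulfment.)} If $\sigma_{02}>\sigma_{01}+\sigma_{12}$, then the aggregate $E_1\cup E_2$ and its core $E_2$ are $C\sqrt\eta$-round. The contact between the core and the medium has area $s_{02}(E)\le C\eta$.
\item {\em (Separation.)} If $\sigma_{12}>\sigma_{01}+\sigma_{02}$, then $E_1$ and $E_2$ are $C\sqrt\eta$-round, and $s_{12}(E)\le C\eta$.
\end{enumerate}
\end{cor}

\paragraph{Proof.}
For item 1, write
$$S(E)=\sigma_{01}\Per(E_1\cup E_2)+\sigma_{12}\Per(E_2)+(\sigma_{02}-\sigma_{01}-\sigma_{12})\,s_{02}(E).$$
A ball inside a ball, with the same volumes as $E$, fits in the cube and minimizes the three terms at once. So each term exceeds its minimum by at most $\eta$. The quantitative isoperimetric inequality \cite{FMP} states that, for a set $X$ of finite perimeter, some ball $B$ of the same volume satisfies
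$$|X\triangle B|^2\le C|X|^{1+1/d}\big(\Per(X)-\Per(B)\big).$$
This gives item 1. Item 2 follows in the same way, by comparison with two disjoint balls, from
$$S(E)=\sigma_{01}\Per(E_1)+\sigma_{02}\Per(E_2)+(\sigma_{12}-\sigma_{01}-\sigma_{02})\,s_{12}(E).$$
\eop

When the three strict triangle inequalities hold, $m(v)$ is the energy of a standard weighted double bubble \cite{Law}, provided that it fits in the cube. This is Steinberg's partial engulfment.

\subsection{A positive tension without sorting}

Sorting is usually associated with the condition $\gamma_{ab}>0$. The next example shows that this condition is not sufficient, so the term $K$ cannot be removed from Equation \ref{Eq:Thr}. The reason is geometric. An isolated cell can be almost circular, whereas the cells of a planar tissue have six sides on average.

\begin{prop}\label{Pro:Mix}
Take $d=2$, $q=1$, $r=R/100$, $n_1=1/2$, and the Hamiltonian of Equation \ref{Eq:EF} with
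$$J(0,0)=0,\quad J(1,1)=2,\quad J(0,1)=1.01,\quad \lambda_0=0,\quad A_1=R^2/100,$$
so that $\gamma_{01}=0.01>0$. Fix $\lambda_1$ large enough. There is $c>0$ such that, for every large $\theta$, the following holds with $\PP_L$-probability tending to $1$. After any change of at most $cL^2$ types outside the collar, the partition satisfies $S(E)\ge cL$.
\end{prop}

\paragraph{Proof.}
Write $A=A_1$ and take $h=(\mu,0)$. A convex $k$-gon of area $s$ has perimeter at least $g_k\sqrt s$, where $g_k=2\sqrt{k\tan(\pi/k)}$. This sequence is decreasing and convex, with $g_7>3.672$ and $1.01\,g_{24}<3.591$. Choose $\lambda_1$ so that
$$g_k\sqrt s+\lambda_1(s-A)^2\ge(g_k-0.01)\sqrt A\qquad\text{for all } k\ge3,\ s\ge0 .$$
Suppose that at most $N_1$ edges separate unlike cells. By planarity, at most $3N_1$ edges separate two active cells. The active cells then have at most $7$ sides on average, and Jensen's inequality shows that the energy is at least $3.66\sqrt A\,N_1$.

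For comparison, put an active nucleus at the centers of $N_1$ sites away from the collar. Around each one, draw a regular $24$-gon of area $A$, and put medium nuclei at the mirror images of the center in its sides. These nuclei are more than $2r$ apart. Complete the configuration with medium nuclei by Lemma \ref{Lem:Geo} item 1 of the Appendix, which leaves the polygons unchanged. Let every nucleus move in a sufficiently small ball. This gives a set of admissible configurations with measure at least $e^{-CL^2}$ and energy at most $3.6\sqrt A\,N_1$.

All admissible configurations together have measure at most $e^{CL^2}$. So the probability of having at most $N_1$ unlike edges is at most $\exp(CL^2-0.06\,\theta\sqrt A\,N_1)$, which tends to $0$ for large $\theta$. Active cells have a bounded number of neighbors. If there are more than $N_1$ unlike edges, at least $N_1/2$ of them therefore survive a change of $cL^2$ types. There are then at least $cL^2$ bad sites, and Lemma \ref{Lem:Peierls} shows that the interfaces have length at least $cL^2$.
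\eop

\section{Discussion}

For bounded cells and large tensions, the equilibrium distribution of the EF model behaves as Steinberg predicted. The cells form macroscopic tissues, and the arrangement of these tissues is governed by the tensions $\gamma_{ab}$. The proof never determines the internal state of a tissue. Theorem \ref{Th:Coex} rests on the surgery of Lemma \ref{Lem:Surg} and on a Peierls constant that exceeds the cost of gluing. We expect the same argument to apply to other dense mixtures whose pure phases are not understood.

The results have several limits. They concern equilibrium, and say nothing about the time an algorithm needs to reach it. The constants are large, and we do not claim that they cover the numerical values used in \cite{EF}, where some tensions with the medium are also zero. The hard core is used throughout. Finally, the error $\eta$ tends to zero as $\gamma/(K+1/\theta)$ grows, but it is not shown to vanish at fixed parameters. The true macroscopic tensions should contain entropic and elastic corrections to $\gamma_{ab}$. Proposition \ref{Pro:Mix} indicates that these corrections can outweigh a small positive tension, and the exact threshold for sorting remains open.

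\section*{Appendix}

We prove Lemmas \ref{Lem:Surg}, \ref{Lem:Peierls}, \ref{Lem:Dens} and \ref{Lem:Build}, beginning with three geometric facts. Put $\ell=2^d(\nu+2)$. A partition is {\em polyhedral} if its interfaces consist of finitely many $(d-1)$-dimensional simplices, called facets, which overlap in zero area.

\begin{lemma}\label{Lem:Geo}\
\begin{enumerate}
\item Let $\xi$ be a separated configuration and $X$ a bounded set. There is a finite set $X'\subset X$ whose points are at distance at least $R-r/10$ from each other and from $\xi$, and such that every point of $X$ is at distance less than $R-r/10$ from $\xi\cup X'$. Adding to $\xi$ one nucleus anywhere in each ball $B(y,r/10)$, $y\in X'$, gives a separated configuration that meets $B(x,R)$ for all $x\in X$.
\item The function $m$ is continuous on $\cK$.
\item Let $w\in\cK$ and $\eta>0$. For every small enough $\delta>0$, there are a polyhedral partition $F$, with $F_1,\dots,F_q$ relatively compact in $(0,1)^d$, and an axis-parallel cube $Q\subset F_0\cap(0,1)^d$ of side $3q\ell\delta^{1/d}$, such that
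$$S(F)\le m(w)+\eta,\qquad\Big|\frac{n_a}{w_a}|F_a|-(n_a-2\delta)\Big|\le\frac\delta4\quad(a\ge1).$$
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{Lem:Geo}}\

{\bf 1.} Take $X'$ maximal with the first property, and note that $R-3r/10>r$.

{\bf 2.} Let $E$ be nearly optimal for $v\in\cK$. Its interfaces have area at most $C$, and each type, including the medium, occupies a volume at least $c$ in the unit cube. Divide this cube into $k^d$ equal cubes. For a given $a$, at least $ck^d/2$ of them contain a volume at least $ck^{-d}/2$ of $E_a$. One of these contains interfaces of area at most $Ck^{-d}$. Give to another type the part of $E_a$ in a suitable sub-box of this cube. This transfers any volume up to $ck^{-d}/2$, and increases $S$ by at most $Ck^{1-d}$. Performing $q$ such transfers shows that $|m(v)-m(v')|\le C|v-v'|^{1-1/d}$ for nearby $v,v'\in\cK$.

{\bf 3.} Take $E$ with volumes $w$ and $S(E)<m(w)+\eta/2$. By \cite{BCG}, a partition of a cube into finitely many sets of finite perimeter is an $L^1$ limit of polyhedral partitions, with convergence of the area of each interface. Apply this after shrinking $E$ slightly towards the center. The approximations then have little active volume near the boundary. By Fubini's theorem, we can give to the medium the exterior of a slightly smaller cube at arbitrarily small cost. For each $\delta$, we thus obtain a polyhedral partition within $\delta^2$ of $E$ in $L^1$, with relatively compact active sets and energy less than $m(w)+\eta/2$.

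Fix a Lebesgue density point $x_a\in(0,1)^d$ of each $E_a$, $a\in M$. Give to the medium the cube $Q$ centered at $x_0$, and the cube of volume $2\delta w_a/n_a$ centered at $x_a$ for each $a\ge1$. This costs $O(\delta^{1-1/d})$, and gives $|F_a|=w_a-2\delta w_a/n_a+o(\delta)$.
\eop

\paragraph{Proof of Lemma \ref{Lem:Surg}}\

{\bf 1.} Admissibility passes to subsets. The terms $e(x,\varphi)$ are nonnegative, and each is counted in at most $k$ of the $\Lambda_j$.

{\bf 2.} Each site contributes at most $\sum_{j\le\nu}((q+1)e^\kappa)^j/j!\le e^{C\kappa}$. For the lower bound, apply Lemma \ref{Lem:Geo} item 1 with $\xi=\emptyset$ and $X=\{x:B(x,R)\subset\Lambda\}$, using type $a$ only. There are at most $\nu|\Lambda|$ nuclei, and each contributes a factor at least $ce^{-\kappa-\theta K}$.

{\bf 3.} Give type $a$ to all nuclei in the collar. Changing one type affects a bounded number of terms $e(x,\varphi)$, each at most $K+C\gamma$. As $\theta K\le\beta$, the new configuration has weight $W_\Lambda$ at least $W_\Lambda(\varphi)e^{-C_0\beta N'}$. The collar contains at most $3^d\nu|\partial\Lambda|$ nuclei. Summing over the original type of each costs a factor at most $(q+1)e^{2\kappa}$.

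{\bf 4.} Put $l=\sum_j|\partial\Lambda_j|$. The set $\Sigma_1\cap\Lambda$ is covered by the $l$ sites of the $\partial\Lambda_j$. Let $\varphi\in\cA$ be admissible in each $\Lambda_j$, and delete its nuclei in $\Sigma_R$. The remaining configuration $\xi$ is separated. Apply Lemma \ref{Lem:Geo} item 1 with $X=\{x\in\Sigma_{2R}:B(x,R)\subset\Lambda\}$, and give the set $\zeta$ of new nuclei the types prescribed by $\alpha$.

A ball $B(x,R)\subset\Lambda$ with $x\notin\Sigma_{2R}$ lies in one $\Lambda_j$ and keeps its nuclei. So $\xi\cup\zeta$ is admissible and belongs to $\cA'$. All changes occur in $\Sigma_{3R}$, so nuclei outside $\Sigma_{5R}$ keep their energy. A nucleus in $\Sigma_{5R}$ sees a single type within distance $2R$, so its energy is at most $K$. The possible $\zeta$ have measure at least $e^{-C\kappa l}$. Hence
$$1_\cA(\varphi)\prod_jW_{\Lambda_j}(\varphi)\le e^{C\kappa l}\int(1_{\cA'}W_\Lambda)(\xi\cup\zeta)\,\pi_h(d\zeta),$$
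where $\zeta$ ranges over configurations in $\Sigma_1\cap\Lambda$. Now integrate over $\varphi$. The deleted part contributes at most $e^{C\kappa l}$ by item 2. The image of $\pi_h(d\xi)\pi_h(d\zeta)$ under union is $\pi_h$ multiplied by the number of ways to split a configuration into $\xi$ and $\zeta$. For an admissible configuration, this number is at most $2^{\nu l}$.
\eop

\paragraph{Proof of Lemma \ref{Lem:Peierls}}\

If a nucleus $x$ lies in a site of $\partial\Lambda$, then $B(x,2R)$ lies in the collar, so $x$ is not frustrated. Hence bad sites lie in $\Lambda$.

Let $i\in\Lambda$ be good. If $i\in\partial\Lambda$, all nuclei in $Q_i^+$ have type $a$. Otherwise, the segment between two nuclei of $Q_i^+$ is covered by balls of radius $R$ centered at nuclei. These nuclei lie in $i$ or in adjacent sites, so none is frustrated. They contain a chain with steps shorter than $2R$ that joins the two ends, which therefore have the same type. If $i,j\in\Lambda$ are adjacent good sites, the part of $j$ inside $Q_i^+$ contains a ball of radius $R$, hence a nucleus. Their labels therefore agree. If instead $j\notin\Lambda$, then $i\in\partial\Lambda$ has label $a$.

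Let $x\in\Gamma$ be frustrated by $y$. Then $B(x,1)\subset\Gamma$. The cells of $x$ and $y$ contain the balls of radius $r/2$ about their nuclei. So almost every translate of $[x,y]$ by an orthogonal vector shorter than $r/2$ crosses a face between unlike cells. By projection, these faces have total area at least $c$, and their nuclei lie in $B(x,4R)$. At least $3^{-d}|\Gamma|$ sites of $\Gamma$ contain a frustrated nucleus, and each face is counted for a bounded number of sites. Thus $\cE(\Gamma)\ge c_0\gamma|\Gamma|$. Both nuclei of a face between unlike cells are frustrated, so all of $\cE(\Gamma)$ is counted in $W_\Gamma$.
\eop

\paragraph{Proof of Lemma \ref{Lem:Dens}}\

Limits are taken as $|\partial\Lambda|/|\Lambda|\to0$.

{\bf 1.} Cutting $\Lambda$ into large cubes and leftover sites gives $\log Z_{h+u}(\Lambda)\le(P(h+u)+o(1))|\Lambda|$ for each $u\in\R^M$. If $\rho\notin D$, some $u$ satisfies $u\cdot\rho>P(h+u)-P$. Markov's inequality for $e^{u\cdot N}$ then gives the required bound for the event that $N/|\Lambda|$ lies in a small neighborhood of $\rho$. Finitely many such neighborhoods cover $\{\rho\in[0,\nu]^M:\dist(\rho,D)\ge\delta\}$.

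{\bf 2.} Let the unit vector $u$ expose $\rho$. By compactness, there is $\delta'>0$ such that
$$\dist(\rho',D)\le\delta'\ \text{ and }\ |\rho'-\rho|>\delta\quad\Longrightarrow\quad u\cdot\rho'\le u\cdot\rho-\delta' .$$
Put $G=C_1\kappa|\partial\Lambda|$ and $s=3G/(\delta'|\Lambda|)$, so that $G\to\infty$ and $s\to0$. Since $\rho$ is an $a$-pure subgradient, Equation \ref{Eq:Meta} gives $p_a(h+su)\ge P+su\cdot\rho$. By Equation \ref{Eq:Low},
$$\int_{\Omega^a(\Lambda)}e^{su\cdot(N-\rho|\Lambda|)}\,W_\Lambda\,d\pi_h\ge e^{P|\Lambda|-G}.$$
Split this integral according to $\rho'=N/|\Lambda|$. The part where $\dist(\rho',D)>\delta'$ is negligible by item 1, since $G$ and $s|\Lambda|$ are $o(|\Lambda|)$. On the part where $\dist(\rho',D)\le\delta'$ and $|\rho'-\rho|>\delta$, the exponential factor is at most $e^{-3G}$. By Equation \ref{Eq:Up}, this part is at most $e^{P|\Lambda|-2G}$, which is also negligible. On the remaining part, $|\rho'-\rho|\le\delta$ and the exponential factor is at most $e^{3G}$. This last event therefore has weight at least $\frac12e^{P|\Lambda|-4G}$. Finally, $N$ takes at most $(\nu|\Lambda|+1)^{q+1}\le e^{C|\partial\Lambda|}$ values.
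\eop

\paragraph{Proof of Lemma \ref{Lem:Build}}\

It is enough to obtain the bound with $C\eta$ in place of $\eta$, for $\eta\le1$. We fill a polyhedral shape with equilibrium tissues, aiming slightly below the required numbers of cells. The missing cells are placed in small reservoirs, and the tissues are joined by a flat membrane.

\medskip\noindent{\em The shape.}
For each $w\in\cK$, choose $\delta$, $F$ and $Q$ as in Lemma \ref{Lem:Geo} item 3, with $\delta^{1-1/d}\le\eta$. By item 2, $w$ has a neighborhood on which $|m(v)-m(w)|\le\eta$ and $|n_a/v_a-n_a/w_a|\le\delta/8$. Cover $\cK$ by finitely many of these neighborhoods, and let $\delta_\eta$ be the least of the corresponding numbers $\delta/8$. Constants $C'$ may depend on $\eta$ and on this finite list, but not on $\theta,\gamma,U,K$. We take $\beta$ so large that $\eps$ is much smaller than $\delta_\eta$.

Let $v$ be compatible, and take the data $(w,\delta,F,Q)$ of a neighborhood containing it. For $a\ge1$, choose $x_a\in I_a$ within $\delta_\eta$ of $n_a/v_a$. Then
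\begin{equation}\label{Eq:Aim}
\big|\,x_a|F_a|-(n_a-2\delta)\big|\le\delta/2 .
\end{equation}
The number $x_a$ is a convex combination of the $a$-th coordinates of at most two points of $D_a$. Cut $F_a$ by a hyperplane in these proportions, and assign these density vectors to the parts. Also fix one vector $\rho^b\in D_b$ for each $b\in M$, and assign $\rho^0$ to the part $F_0\cap[0,1]^d$.

\medskip\noindent{\em The blocks.}
Write $V_k=2^{dk}$. Let $k_1$ be the largest integer with $V_{k_1}\le\delta L^d$. Let $k_0$ be the least integer with $V_{k_0}\ge C_2'L^{d-1}$, where $C_2'$ is chosen below. For each $b\ge1$ and each $k_0<k\le k_1$, take $\ell$ lattice cubes of side $2^k$, the {\em reservoirs} for $b$. Take also $q$ {\em spare cubes} of side $\ell\,2^{k_0}$. There are $O(\log L)$ cubes in all, and their sides add up to at most $2q\ell\delta^{1/d}L+o(L)$. So they fit in $LQ$ at distance at least $10$ from each other and from its boundary. Their total surface is at most $C\eta L^{d-1}$ for large $L$, whatever $C_2'$ is.

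For each part of $F$, dilated by $L$, take the sites inside it at distance at least $3$ from its boundary and at least $6$ from all these cubes. These sets and the reservoirs are the {\em blocks}. Their boundaries have at most $C'L^{d-1}$ sites in total, and $|\partial\Lambda|/|\Lambda|\to0$ uniformly over the blocks $\Lambda$. Apply Lemma \ref{Lem:Dens} item 2, with tolerance $\eps$, to each block and its density vector. This fixes a count vector for the block. A reservoir for $b$ has two possible count vectors, obtained from $\rho^0$ and from $\rho^b$. Initially all reservoirs hold medium.

\medskip\noindent{\em Adjusting the counts.}
For $b\ge1$, the deficit $\Delta_b$ is $\lfloor n_bL^d\rfloor$ minus the total count of type $b$ in the blocks. By Equation \ref{Eq:Aim}, initially
$$\Delta_b\in[\delta L^d,3\delta L^d]\subset[V_{k_1},\ell V_{k_1}].$$
Switching a reservoir of volume $V_k$ from the medium to type $b$ lowers $\Delta_b$ by an amount between $V_k$ and $\nu V_k$, by Equation \ref{Eq:Dens}. It changes each other deficit by at most $2\eps V_k$.

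Suppose that all deficits lie in $[V_k,\ell V_k]$. For each $b$, ignoring the effect of the other types, switch reservoirs of volume $V_k$ as long as $\Delta_b$ stays at least $V_k$. Fewer than $\ell$ are used, and the result is in $[V_k,(\nu+1)V_k]$. The ignored effects total at most $2q\ell\eps V_k\le V_k/2$. So all deficits now lie in $[V_k/2,(\nu+2)V_k]\subset[V_{k-1},\ell V_{k-1}]$. After the last step, they lie in $[V_{k_0},\ell V_{k_0}]$. The type and the count vector of every block are now fixed.

\medskip\noindent{\em The membrane.}
Let $\Xi$ be the complement of the blocks in $\Lambda_L$. It contains the spare cubes, and $|\Xi|\le C'L^{d-1}$. Define $\alpha=a$ on $LF_a$, except that $\alpha=b$ within distance $3$ of a reservoir switched to $b$.

A Dirichlet interface is flat when the nuclei on its two sides are mirror images, an alignment seen in the simulations of \cite{SSMM}. For each facet $\Phi$ of $LF$, let $\Phi'$ be its part at distance at least $3$ from its relative boundary and from the other facets. Take a cubic lattice of mesh $5r/4$ for which $\Phi$ lies midway between two consecutive layers, and keep its points within distance $1$ of $\Phi'$. Complete the union of these patches by Lemma \ref{Lem:Geo} item 1, with $X$ a box containing a neighborhood of $\Lambda_L$. The lattice has covering radius at most $5R/8<R-r/10$, so no point is added within distance $1-R$ of $\Phi'$. Give each point $y$ the type $\alpha(y)$, and let it move in $B(y,r')$, where $r'\le r/10$. All the resulting configurations are admissible.

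A face between unlike cells has its nuclei within $3R$ of a discontinuity of $\alpha$. Near the sets $\Phi\setminus\Phi'$, such faces have total area $o(L^{d-1})$. Near the reservoirs, their area is at most $C\eta L^{d-1}$. Near $\Phi'$, as $r'\to0$, each face lies in a uniformly shrinking neighborhood of the intersection of two lattice cubes. It is convex, so its area is at most $(5r/4)^{d-1}+o(1)$ for a mirror pair and $o(1)$ for any other unlike pair. We can therefore fix $r'$, depending only on $\eta$ and the fixed data, so that the energy of all unlike faces is at most $\gamma(S(F)+C\eta)L^{d-1}$.

Restrict these configurations to $\Xi$ as follows. If at least half of $B(y,r')$ lies in $\Xi$, put a nucleus in that part, and otherwise put none. Each outcome is the restriction of one of the configurations above. We obtain an event in $\Xi$ of weight at least
$$\exp\big(-C'\kappa L^{d-1}-\beta(S(F)+C\eta)L^{d-1}\big).$$

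\noindent{\em Assembly.}
The boundaries of the blocks and of $\Lambda_L$ are at distance at least $3$ from the discontinuities of $\alpha$. So Lemma \ref{Lem:Surg} item 4 glues the blocks and the membrane at a cost $e^{-C'\kappa L^{d-1}}$. The resulting configurations lie in $\Omega^0(\Lambda_L)$, and their spare cubes contain only medium.

The membrane and the gluing add or remove active nuclei only within a bounded distance of the boundaries of the dilated parts and of the reservoirs. Their number is at most a constant times $L^{d-1}$, and this constant does not depend on $k_0$. We take it as $C_2'$. The true deficit of each type $b$ is then between $0$ and $(\ell+1)V_{k_0}$, which is less than the number of nuclei in a spare cube.

In the $b$-th spare cube, give type $b$ to exactly the missing number of nuclei, chosen in increasing order of their first coordinate. They are the nuclei of a sub-box, so the new interfaces have area $O(V_{k_0}^{1-1/d})=o(L^{d-1})$. This map is injective, and it multiplies weights by at least $\exp(-C'\kappa L^{d-1}-o(L^{d-1}))$. Its image lies in the event of Equation \ref{Eq:Can}. Collecting all factors, and using $|P|\le C\kappa$, we find
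$$\log\cZ_L\ge PL^d-C'\kappa L^{d-1}-\beta\big(S(F)+C\eta\big)L^{d-1}$$
for large $L$. Since $S(F)\le m(v)+2\eta$, the lemma follows when $\beta\ge C'\kappa/\eta$.
\eop

\end{document}
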